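# Batch Mode Active Learning Beyond 1 − 1/e: A √δ Gain for the Submodular Fisher Objective with Fixed Smoothing δ

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch mode active learning chooses several examples for labeling at once. Hoi, Jin, Zhu and Lyu (2006) approximated the Fisher information criterion by a submodular function with a smoothing parameter $\delta$, and obtained the approximation ratio $1-1/e$ by greedy selection. We show that the geometry of this function permits a better ratio. For every fixed $\delta\in(0,1]$, a randomized polynomial-time algorithm achieves $1-1/e+\Omega(\sqrt\delta)$ on every pool of unit vectors and for every batch size. The order of the gain is optimal in the sense that the ratio $1-1/e+41\sqrt\delta$ is Unique-Games-hard. The exponent in the running time depends on $\delta$. In time that is also polynomial in $1/\delta$, we obtain the gain $\Omega(\sqrt\delta)$ when all inner products are nonnegative, and $\Omega(\delta^{3/5})$ in general. In the worst case, the greedy algorithm gains at most $10\delta$.

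## 1. Introduction

When labels are expensive, a learner should spend them on examples that are uncertain, representative of the pool, and different from one another. Hoi et al. (2006) captured these requirements in one set function $f$, derived from the Fisher information of logistic regression. Their main theorem says that $f$ is nondecreasing and submodular, so that the greedy batch has at least $1-1/e$ times the optimal value.

The constant $1-1/e$ is optimal for maximum coverage (Feige, 1998), but $f$ has two further features. First, because of the smoothing parameter $\delta$, one example never covers another completely. This feature alone is worth at most $O(\delta)$ in the ratio (Section 5). Second, the similarities in $f$ are squared inner products of unit vectors. If many candidates are similar to one example, then they must be correlated with each other.

In this paper we use the second feature. We turn the correlation between candidates into a repulsion in the rounding of a fractional batch, which reduces redundant coverage. For fixed $\delta$, this gives a gain of order $\sqrt\delta$ in randomized polynomial time. A reduction from Unique Games shows that no larger order is possible. As in Hoi et al., the guarantees concern $f$ rather than the Fisher information ratio that it approximates. The study is theoretical, and the absolute constants are not optimized.

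Section 2 discusses earlier work. Section 3 states the main theorem and develops a coverage view of $f$. Section 4 gives the algorithms, Section 5 gives the limits of approximation, and Section 6 concludes. The proofs are in the Appendix.

## 2. Related Work

Fisher information criteria for active learning go back to Zhang and Oles (2000) and were analyzed further by Sourati et al. (2017). Minimizing such a criterion directly is an experimental design problem. Near-optimal designs can be computed when the batch is large compared with the dimension or the effective dimension (Dereziński et al., 2019; Nikolov et al., 2022; Lau et al., 2024). The guarantee of Hoi et al. is for a different objective and needs no such condition. We keep both their objective and this generality.

Several general results improve on $1-1/e$ for restricted submodular functions. Sviridenko et al. (2017) use curvature. Barman et al. (2020) determine the optimal ratio for concave coverage with sublinear rewards, and Fahrbach et al. (2026) accelerate the underlying relax-and-round method. The function $f$ is also close to the maximum capture objective with logit demand (Benati & Hansen, 2002). None of these works uses inner product structure, and without it the gain cannot exceed $O(\delta)$ unless P = NP. The closest work in spirit is that of Bhore et al. (2026), who beat $1-1/e$ for geometric coverage problems of low shallow cell complexity. Our pools have unrestricted dimension.

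Our proofs borrow several ideas. We use pipage rounding (Ageev & Sviridenko, 2004; Calinescu et al., 2011) and online gradient ascent (Zinkevich, 2003). Bansal et al. (2016) improved on independent rounding in scheduling by creating negative correlation inside groups. Barak et al. (2015) beat the random assignment for constraint satisfaction by fixing part of a solution at random and responding to it. Our repulsion kernel has the form of a ridge leverage kernel (Alaoui & Mahoney, 2015). The coverage hardness that we embed into $f$ is a standard application of the test of Austrin and Mossel (2009), and we claim no novelty for that step. Manurangsi (2019) discusses the analogous hardness for graphs.

## 3. A Coverage Framework for Batch Selection

A *pool* consists of unit vectors $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ with weights $w_i\in[0,1/4]$. For a logistic model $\hat\alpha$, the weights are $w_i=\pi_i(1-\pi_i)$, where $\pi_i=1/(1+\exp(\hat\alpha^\top\mathbf x_i))$. The objective in Eqn. (6) of Hoi et al. is

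$$
f(S)=\frac1\delta\sum_{i=1}^n w_i-\sum_{i\notin S}\frac{w_i}{\delta+\sum_{j\in S}w_j(\mathbf x_i^\top\mathbf x_j)^2}. \tag{1}
$$

Write $\mathrm{OPT}=\max_{|S|=k}f(S)$ and $\kappa=1-1/e$. We assume $\mathrm{OPT}>0$. A pool is *nonnegative* if $\mathbf x_i^\top\mathbf x_j\ge0$ for all $i,j$. This holds for histograms, and for the kernel representation of Hoi et al. with a Gaussian kernel.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every $\delta\in(0,1]$ and $k\le n$, a randomized algorithm returns a batch $S$ of size $k$ with*

$$
\mathbb E f(S)\ge(1-1/e+c\,\eta)\,\mathrm{OPT}
$$

*in each of these cases:*

- *(a) any pool, with $\eta=\delta^{1/2}$, in time $n^{O(\delta^{-4})}\mathrm{poly}(d)$;*
- *(b) any nonnegative pool, with $\eta=\delta^{1/2}$, in time $\mathrm{poly}(n,d,1/\delta)$;*
- *(c) any pool, with $\eta=\delta^{3/5}$, in time $\mathrm{poly}(n,d,1/\delta)$.*

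Running times refer to real arithmetic, with elementary functions, bisection and linear programming treated as exact. All constants hidden by $O(\cdot)$ are absolute. Since $f$ is nondecreasing, it suffices to find sets of size at most $k$.

### 3.1. Clients and Slack

Let $a_{ij}=w_j(\mathbf x_i^\top\mathbf x_j)^2/\delta$. A *client* is a pair $(i,s)$ with $s>0$, and clients carry the measure $d\mu=(w_i/\delta)e^{-s}ds$. Client $(i,s)$ has a coverage vector $p\in[0,1]^n$, given by $p_i=1$ and $p_j=1-e^{-sa_{ij}}$ for $j\ne i$. Since $\int_0^\infty e^{-s(1+t)}ds=1/(1+t)$, we have

$$
f(S)=\int \mathrm{cov}(S)\,d\mu,\qquad \mathrm{cov}(S)=1-\prod_{j\in S}(1-p_j).
$$

Fix a fractional batch $y\in\mathcal Y=\{y\in[0,1]^n:\sum_jy_j=k\}$. For vectors and matrices indexed by the pool, we use the weighted operations

$$
\langle g,h\rangle=\sum_jy_jg_jh_j,\qquad (Ag)_j=\sum_ly_lA_{jl}g_l,\qquad (A^2)_{jl}=\sum_iy_iA_{ji}A_{il}.
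$$

The norm $\|g\|$ and the operator norm $\|A\|$ refer to this inner product. The $j$th column of $A$ is $A_j$. Products and exponentials of vectors are taken coordinatewise.

The *load* of a client is $z=\langle p,1\rangle$. Define the fractional value $L$ and the *slack* $\Psi$ by

$$
L=\int\min(1,z)\,d\mu,\qquad \Psi=\int\psi(z)\,d\mu,\qquad \psi(z)=1-e^{-z}-\kappa\min(1,z).
$$

On $[0,1]$ we have $\psi''\le-1/e$, and $\psi(0)=\psi(1)=0$. Hence

$$
\psi(z)\ge \frac{z(1-z)}{2e}\quad(z\le1),\qquad \psi(z)=e^{-1}-e^{-z}\quad(z\ge1). \tag{2}
$$

Randomized pipage rounding returns, in polynomial time, a set of size $k$ whose expected value is at least that of including each $j$ independently with probability $y_j$ (Calinescu et al., 2011). It therefore gives

$$
\mathbb Ef(S)\ge\int(1-e^{-z})\,d\mu=\kappa L+\Psi. \tag{3}
$$

So the difficult case is that of small slack. In that case we can concentrate on the *core* $\mathcal C$, the set of clients with $1/2\le z\le2$. Note that $\mu(\mathcal C)\le2L$.

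**Lemma 1.** *Each of the integrals $\int_{\mathcal C^c}\min(1,z)\,d\mu$, $\int_{\mathcal C}|z-1|\,d\mu$ and $\int_{\mathcal C}\langle p,1-p\rangle\,d\mu$ is $O(\Psi)$. In particular,*

$$
\int_{\mathcal C}(1-e^{-z})\,d\mu\ge\kappa L-O(\Psi),\qquad \int_{\mathcal C}z\,d\mu\le L+O(\Psi).
$$

### 3.2. A Repulsion Kernel

Suppose that $\delta\le\eta\le1/16$, and put $\rho=\delta/\eta$ and $\tau=\sqrt\rho$. With $\mathbf e_j$ the standard basis of $\mathbb R^n$, define

$$
\mathbf v_j=\frac{(2\sqrt{w_j}\,\mathbf x_j,\ \mathbf e_j)}{\sqrt2},\qquad M=\sum_jy_j\mathbf v_j\mathbf v_j^\top,\qquad G_{jl}=\mathbf v_j^\top(I+M/\tau)^{-1}\mathbf v_l .
$$

For a symmetric matrix $A$, let $\mathcal I(A)=\int_{\mathcal C}\langle p,Ap\rangle\,d\mu$. This measures how strongly $A$ links candidates that cover a common client. Note that $\mathcal I(A^2)=\int_{\mathcal C}\|Ap\|^2d\mu$. We write $|G|$ for the entrywise absolute value of $G$.

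**Lemma 2.** *The matrix $G$ is positive semidefinite, with $|G_{jl}|\le1$, $\|G\|\le\tau$ and $\|G_j\|^2\le\tau$. For an absolute constant $c_1\in(0,1)$,*

$$
\mathcal I(|G|)\ge c_1\rho\,(L-250\,\Psi/\eta).
$$

*For a nonnegative pool, the same lower bound holds for $\mathcal I(G)$.*

Thus either the slack is $\Omega(\eta L)$, or the kernel detects redundancy $\Omega((\delta/\eta)L)$. The two balance at $\eta=\sqrt\delta$.

For general pools we discard the small entries. Let $\theta=c_1\rho/16$, and let $H_{jl}=|G_{jl}|$ if $|G_{jl}|\ge\theta$ and $H_{jl}=0$ otherwise. This lowers $\mathcal I$ by at most $4\theta\mu(\mathcal C)\le c_1\rho L/2$. Therefore

$$
\mathcal I(H)\ge c_1\rho\,(L/2-250\,\Psi/\eta),\qquad \|H_j\|^2\le\tau,\qquad \langle H_j,1\rangle\le\Lambda:=\frac\tau\theta=\frac{16}{c_1\sqrt\rho}. \tag{4}
$$

The last bound implies $\|H\|\le\Lambda$.

## 4. Rounding Algorithms for Batch Selection

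### 4.1. Two-Stage Rounding

Figure 1 converts a kernel into a random batch. It draws about a third of the batch, and then steers the remaining draws away from candidates that are linked to those already drawn.

> - **Draw** independent counts $N_i\sim\mathrm{Poisson}(y_i/3)$.
> - **Compute** $W_j=\prod_i(1-A_{ij})^{N_i}e^{y_iA_{ij}/3}$ and $\lambda=1-\frac1k\left(\sum_iN_i+\frac13\langle W,1\rangle\right)$.
> - **If** $\lambda<0$, return $\emptyset$.
> - **Otherwise**, the numbers $y_j(W_j/3+\lambda)$ are nonnegative and sum to $k-\sum_iN_i$. Make that many independent draws, with probabilities proportional to these numbers.
> - **Return** all examples drawn in either stage.
>
> *Figure 1. Two-stage rounding of $y$ with kernel $A$.*

**Lemma 3.** *Let $A$ be symmetric, with $|A_{jl}|\le1$ and $\|A_j\|^2\le\nu\le1$ for all $j,l$. Figure 1 returns a set $S$ of size at most $k$ with*

$$
\mathbb Ef(S)\ge\kappa L+\frac19\int_{\mathcal C}e^{-z}\langle p,Ap\rangle\,d\mu-O\!\left(\Psi+\mathcal I(A^2)+\nu^2L+\frac{1+\|A\|^2}{k}L\right).
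$$

**Remark.** With the kernel $\epsilon A$, the gain is linear in $\epsilon$, while the loss $\epsilon^2\mathcal I(A^2)$ is quadratic. There are two situations:

- For a nonnegative pool we can use $G$. Since $\mathcal I(G^2)\le\mathcal I(G)$, a small constant $\epsilon$ suffices.
- For a general pool we use $H$, and $\mathcal I(H^2)$ may be large. In that event the pool has a cluster structure, which the next method exploits.

### 4.2. Block Rounding

A *majorant* is an affine function $\ell$ on $\mathbb R^n$, with nonnegative coefficients, such that $\ell(1_S)\ge f(S)$ for every $S$. By the union bound,

$$
\ell^0(v)=\mu(\{z>1\})+\int_{z\le1}\sum_jv_jp_j\,d\mu
$$

is a majorant, and $\ell^0(y)=L$.

Block rounding partitions the pool using level sets of $H$, and optimizes over small subsets of each block. It finds either a better batch or a better majorant.

**Lemma 4.** *Let $\eta=\sqrt\delta\le1/16$ and $k\ge\delta^{-4}$. In time $n^{O(\delta^{-2})}\mathrm{poly}(d)$, one can compute a random set $S$ of size at most $k$ and a random majorant $\ell^1$ with the following property. For some random variable $\Delta\ge0$ and an absolute constant $c_2>0$,*

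$$
\ell^1(y)\le L-\Delta+O(\Psi+\delta L),
$$

$$
\mathbb Ef(S)\ge\kappa L+c_2\,\mathcal I(H^2)-3\,\mathbb E\Delta-O(\Psi+\delta L).
$$

### 4.3. The Complete Algorithm

The blocks depend on $y$, so the relaxation is not fixed in advance. Instead, we move $y$ along the gradient of the current majorant, as in Figure 2. There $\epsilon$ is a small absolute constant and $f_{\max}=\max_jf(\{j\})$. The proof of Theorem 1 first reduces to small $\delta$, and treats small batches separately.

> - **Initialize** $y=(k/n,\dots,k/n)$ and $T=\lceil(n/\delta)^2\rceil$.
> - **For** $t=1,\dots,T$:
>   - Round $y$ by pipage rounding.
>   - Round $y$ by Figure 1. Use $\epsilon H$ in case (a), $\epsilon G$ in case (b), and both $\epsilon H/\Lambda$ and $\epsilon(H/\Lambda)^2$ in case (c).
>   - In case (a), also run block rounding, and let $\ell$ be whichever of $\ell^0,\ell^1$ is smaller at $y$. Otherwise let $\ell=\ell^0$.
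>   - Set $g_j=\min(\partial_j\ell,\,f(\{j\}))$, and replace $y$ by the Euclidean projection of $y+g/(f_{\max}\sqrt T)$ onto $\mathcal Y$.
> - **Return** the best set found.
>
> *Figure 2. The algorithm for Theorem 1.*

## 5. Limits of Approximation

The next two results hold even for pools with nonnegative coordinates whose weights come from a logistic model.

**Theorem 2.** *Fix $\delta>0$ with $1-1/e+41\sqrt\delta\le1$. It is Unique-Games-hard to approximate $\mathrm{OPT}$ within the ratio $1-1/e+41\sqrt\delta$.*

Assume the Unique Games Conjecture (Khot, 2002) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then Theorems 1(a) and 2 show that the best randomized polynomial-time ratio for fixed $\delta\in(0,1]$ is

$$
1-1/e+\Theta(\sqrt\delta).
$$

A recent preprint proves the conjecture (OpenAI, 2026). With that result, Theorem 2 is an NP-hardness statement.

**Theorem 3.** *For every $\delta\in(0,1]$ and $k\ge1/\delta$, there is a pool on which the greedy batch has value at most $(1-1/e+10\delta)\,\mathrm{OPT}$.*

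So Theorem 1 cannot be obtained from a sharper analysis of the greedy algorithm.

The inner product structure is also necessary. Suppose that the numbers $(\mathbf x_i^\top\mathbf x_j)^2$ in (1) were arbitrary similarities in $[0,1]$. Then the construction of Lemma 5 in the Appendix could use incidence values $0$ and $1$, giving $a=1/(4\delta)$ for edges of any size. It is NP-hard to distinguish full coverage from coverage at most $\kappa+\zeta$, for any fixed $\zeta>0$ (Feige, 1998). Hence every ratio above $\kappa(1+4\delta)$ would be NP-hard.

## 6. Conclusion

For the objective of Hoi et al. with fixed smoothing $\delta$, randomized rounding improves the ratio $1-1/e$ by $\Omega(\sqrt\delta)$, and this order is optimal under Unique Games hardness. Two questions remain open. One is the leading constant. The other is whether the gain $\Omega(\sqrt\delta)$ can be reached in time polynomial in $1/\delta$ when inner products have both signs. For that setting we proved only $\Omega(\delta^{3/5})$.

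## Appendix

### Proof of Lemma 1

By (2), $\min(1,z)=O(\psi(z))$ for $z\notin[1/2,2]$, and $|z-1|=O(\psi(z))$ for $z\in[1/4,2]$. This bounds the first two integrals and gives the two consequences.

For the third, fix $i$ and write $z(s)$ for the load of $(i,s)$. This function is nonnegative, nondecreasing and concave, so $z(s/2)\ge z(s)/2$. Doubling $s$ increases $p_j$ by $p_j(1-p_j)$. For $(i,s)\in\mathcal C$, both $z(s)$ and $z(s/2)$ lie in $[1/4,2]$, and so

$$
\langle p,1-p\rangle=z(2s)-z(s)\le2\big(z(s)-z(s/2)\big)=O\big(\psi(z(s))+\psi(z(s/2))\big).
$$

Also $\int_0^\infty\psi(z(s/2))e^{-s}ds\le2\int_0^\infty\psi(z(s))e^{-s}ds$. Integrating over $s$ and summing over $i$ finishes the proof. ∎

### Proof of Lemma 2

Each $\mathbf v_j$ has length at most one. So $G$ is a Gram matrix with entries bounded by one in absolute value. Its nonzero eigenvalues as an operator are those of $(I+M/\tau)^{-1}M$, which are at most $\tau$. Also

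$$
\|G_j\|^2=\mathbf v_j^\top(I+M/\tau)^{-1}M(I+M/\tau)^{-1}\mathbf v_j\le\tau .
$$

Fix $i$, and write $p(s)$ and $z(s)$ for the coverage vector and load of $(i,s)$. Call $i$ *critical* if $z(\eta)\ge1/2$ and $z(1)\le2$. Put

$$
L_i=\int_0^\infty\min(1,z(s))e^{-s}ds,\qquad \Psi_i=\int_0^\infty\psi(z(s))e^{-s}ds.
$$

By Jensen's inequality, $L_i\le\min(1,z(1))$.

*Step 1: if $i$ is not critical, then $\Psi_i\ge\eta L_i/250$.* If $z(1)>2$, then $\Psi_i\ge e^{-1}\psi(2)>1/250$. Otherwise $z(\eta)<1/2$. Let $s_0\ge\eta$ be the largest $s\le1$ with $z(s)\le1/2$. Then $z(s_0)=\min(1/2,z(1))\ge L_i/2$. On $[s_0/2,s_0]$ the load lies in $[L_i/4,1/2]$, so (2) gives $\psi\ge L_i/(16e)$ there. Hence $\Psi_i\ge\eta L_i/(32e^2)\ge\eta L_i/250$.

The clients $(i,s)$ with $i$ critical and $s\in[1/2,1]$ belong to $\mathcal C$. Since $e^{-1/2}-e^{-1}>1/5$, Step 1 shows that their measure is at least $(L-250\Psi/\eta)/5$. Fix one such client, with coverage vector $p$. Let

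$$
\mathbf u=(\mathbf x_i,\mathbf e_i)/\sqrt2,\qquad b_j=\mathbf u^\top\mathbf v_j,\qquad \beta=\sum_jy_jp_j|b_j|.
$$

Then $|b_j|\le1$ for all $j$, $b_i\ge1/2$, and $b_j^2=\delta a_{ij}$ for $j\ne i$.

*Step 2: $\beta\ge\tau/48$.* Let $J=\{i\}\cup\{j:a_{ij}\ge1/(16\eta)\}$. For $j\notin J$, the inequalities $t/(1+t)\le1-e^{-t}\le t$ give

$$
p_j(\eta)\le\eta a_{ij}\le\eta(1+a_{ij})\,p_j(1)\le p_j(1)/8 .
$$

Hence $\sum_{j\in J}y_j\ge z(\eta)-z(1)/8\ge1/4$. For $j\in J$ we have $|b_j|\ge\tau/4$ and $p_j\ge1-e^{-1/2}>1/3$. The claim follows.

*Step 3: the kernel bound.* For $j\ne i$ we have $p_j\ge a_{ij}/(2+a_{ij})=b_j^2/(2\delta+b_j^2)$. So $b_j^2\le p_j(2\delta+|b_j|)$, and this also holds for $j=i$. Therefore

$$
\mathbf u^\top M\mathbf u=\sum_jy_jb_j^2\le4\delta+\beta\le\tau+\beta .
$$

Let $\chi_j=1$ if $b_j\ge0$, and $\chi_j=-1$ otherwise. Then $\beta=\mathbf u^\top\sum_jy_j\chi_jp_j\mathbf v_j$. By Cauchy–Schwarz,

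$$
\beta^2\le\mathbf u^\top(I+M/\tau)\mathbf u\cdot\langle\chi p,G(\chi p)\rangle\le(2+\beta/\tau)\,\langle\chi p,G(\chi p)\rangle .
$$

The function $\beta^2/(2+\beta/\tau)$ is increasing in $\beta$. So Step 2 gives

$$
\langle p,|G|p\rangle\ge\langle\chi p,G(\chi p)\rangle\ge\frac{\rho}{3\cdot48^2}.
$$

For a nonnegative pool, $\chi=1$. All other clients contribute nonnegatively to both $\mathcal I(|G|)$ and $\mathcal I(G)$. The lemma follows with $c_1=1/(15\cdot48^2)$. ∎

### Proof of Lemma 3

Fix $p\in[0,1]^n$ with $z=\langle p,1\rangle\le2$, and put $r=(1+\|A\|^2)/k$. We prove that

$$
\mathbb E\prod_{j\in S}(1-p_j)\le e^{-z}\left(1-\tfrac19\langle p,Ap\rangle\right)+O\left(\|Ap\|^2+\nu^2+r+\langle p,1-p\rangle\right). \tag{5}
$$

The lemma then follows by integrating over $\mathcal C$, using Lemma 1 and $\mu(\mathcal C)\le2L$.

*Step 1: a change of measure.* Let $\mathbb E'$ denote expectation when the $N_i$ are independent Poisson variables with means $y_i(1-p_i)/3$. For every function $F\ge0$,

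$$
\mathbb E\Big[F(N)\prod_i(1-p_i)^{N_i}\Big]=e^{-z/3}\,\mathbb E'F(N). \tag{6}
$$

Put $h=Ap/3$ and $Q_{jl}=\frac13\sum_iy_i(1-p_i)A_{ij}A_{il}$. The Poisson generating function gives

$$
\mathbb E'W_j=e^{h_j},\qquad \mathbb E'W_jW_l=e^{h_j+h_l+Q_{jl}} .
$$

We have $|h_j|\le2/3$, so $e^{h_j}\le2$ and $|e^{h_j}-1|\le2|h_j|$. We also have $|Q_{jl}|\le\nu$, so $e^{Q_{jl}}-1\le Q_{jl}+Q_{jl}^2$. Consequently, for every vector $g\ge0$,

$$
\mathrm{Var}'\langle g,W\rangle\le\|A(ge^h)\|^2+4\sum_{j,l}y_jy_lg_jg_lQ_{jl}^2. \tag{7}
$$

*Step 2: the second-stage load.* The columns of $A$ have norm at most one, and $\|p\|^2\le2$. Hence

$$
\|A(pe^h)-Ap\|\le\langle p,|e^h-1|\rangle\le2\|p\|\,\|h\|=O(\|Ap\|).
$$

The quantity $|\mathbb E'\langle p,W-1\rangle|$ is also at most $\langle p,|e^h-1|\rangle$. Using (7) with $g=p$, and $e^{h_j}-1\ge h_j$, we obtain

$$
\mathbb E'\langle p,W-1\rangle\ge\tfrac13\langle p,Ap\rangle,\qquad \mathbb E'\langle p,W-1\rangle^2=O(\|Ap\|^2+\nu^2). \tag{8}
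$$

*Step 3: the budget.* Since $Q_l=\frac13A((1-p)A_l)$, we have $\|Q_l\|\le\|A\|$. So (7) with $g=1$ gives $\mathrm{Var}'\langle1,W\rangle=O(k\|A\|^2)$. Also $|\mathbb E'\langle1,W-1\rangle|\le\sqrt k\,\|Ap\|$. Under $\mathbb E'$, the sum $\sum_iN_i$ has mean and variance $(k-z)/3$. Now

$$
\lambda-\tfrac13=-\frac1k\Big(\sum_iN_i-\frac k3+\frac13\langle1,W-1\rangle\Big).
$$

Using $\|Ap\|/\sqrt k\le\|Ap\|^2+1/k$ and $\|Ap\|^2\le2\|A\|^2$, we get

$$
|\mathbb E'(\lambda-\tfrac13)|=O(\|Ap\|^2+1/k),\qquad \mathbb E'(\lambda-\tfrac13)^2=O(r). \tag{9}
$$

The case $p=0$ of (9) shows that $\Pr(\lambda<0)=O(r)$.

*Step 4: the probability of a miss.* Let $V=\langle p,W/3+\lambda\rangle$ and

$$
X=V-\tfrac23z=\tfrac13\langle p,W-1\rangle+z(\lambda-\tfrac13).
$$

When $\lambda\ge0$, let $n_j$ be the total number of times that $j$ is drawn. If the second stage makes $m\ge1$ draws, the conditional expectation of the product of their factors $1-p_j$ is $(1-V/m)^m\le e^{-V}$. If it makes no draws, then $V=0$. By (6),

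$$
\mathbb E\Big[1_{\lambda\ge0}\prod_j(1-p_j)^{n_j}\Big]\le e^{-z/3}\,\mathbb E'\big[1_{\lambda\ge0}\,e^{-V}\big].
$$

We claim that $1_{\lambda\ge0}\,e^{-V}\le e^{-2z/3}(1-X)+X^2/2$. If $\lambda\ge0$, then $V\ge0$ and this is Taylor's theorem. If $\lambda<0$, it holds because the quadratic on the right is positive for all real $X$. By (8) and (9), the last display is therefore at most

$$
e^{-z}\left(1-\tfrac19\langle p,Ap\rangle\right)+O(\|Ap\|^2+\nu^2+r).
$$

It remains to account for repeated draws. When $\lambda\ge0$,

$$
\prod_{j\in S}(1-p_j)-\prod_j(1-p_j)^{n_j}\le\sum_jn_jp_j(1-p_j).
$$

Since $\mathbb EW_j=1$ and $\lambda\le1$, we have $\mathbb E[n_j1_{\lambda\ge0}]\le2y_j$. Repeated draws thus cost at most $2\langle p,1-p\rangle$. Adding $\Pr(\lambda<0)$ proves (5). ∎

### Proof of Lemma 4

Here $\rho=\sqrt\delta$.

*Step 1: a random partition.* Consider the nonempty level sets

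$$
B_{i,t}=\{j:2^{-t-1}<H_{ij}\le2^{-t}\},\qquad t=0,1,\dots
$$

Nonzero entries of $H$ are at least $\theta$. So only $R=O(\log(1/\rho))$ values of $t$ occur, and each level set has $y$-mass at most $\tau/\theta^2=O(\delta^{-3/4})$.

Select each pair $(i,t)$ independently with probability $\omega_{i,t}=y_i4^{-t}/(16\tau)$. These are valid probabilities, because for every $j$,

$$
\sum_{(i,t):\,j\in B_{i,t}}\omega_{i,t}\le\frac{4\|H_j\|^2}{16\tau}\le\frac14 .
$$

For each selected set, the points that lie in no other selected set form a block. All remaining points form singleton blocks. Every block has $y$-mass $O(\delta^{-3/4})$.

Let $j,l\in B_{i,t}$. With probability at least $\omega_{i,t}/2$, the pair $(i,t)$ is selected and no other selected set contains $j$ or $l$. For fixed $j,l$, these events are disjoint. Writing $z_B=\langle p,1_B\rangle$ and using Cauchy–Schwarz over $t$, we get

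$$
\mathbb E\sum_Bz_B^2\ge\frac1{32\tau}\sum_iy_i\sum_t4^{-t}\langle p,1_{B_{i,t}}\rangle^2\ge\frac{\|Hp\|^2}{32\tau R}=\Omega(\|Hp\|^2). \tag{10}
$$

The last step uses $\tau R=O(1)$.

*Step 2: a linear program for each block.* Fix the partition. Let $K=\lceil\delta^{-2}\rceil$ and $f_{\mathcal C}(S)=\int_{\mathcal C}\mathrm{cov}(S)\,d\mu$. For each block $B$, maximize $\mathbb Ef_{\mathcal C}(X_B)$ over distributions of a set $X_B\subseteq B$, subject to $|X_B|\le K$ and $\Pr(j\in X_B)\le y_j$ for all $j\in B$. This linear program has size $n^{O(K)}$. Its coefficients are integrals of exponentials, because for each $i$ the set $\{s:(i,s)\in\mathcal C\}$ is an interval.

Let $\mathrm{val}_B$ be the optimum. By duality, there are numbers $b_B\ge0$ and $q_j\ge0$ such that

$$
b_B+\sum_{j\in B}q_jy_j=\mathrm{val}_B,\qquad b_B+\sum_{j\in X}q_j\ge f_{\mathcal C}(X)\quad(X\subseteq B,\ |X|\le K).
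$$

For a core client, let $\tilde z_B=\mathbb E\,\mathrm{cov}(X_B)$ under the optimal distribution. The union bound gives $\tilde z_B\le z_B$. Define

$$
\Delta=\int_{\mathcal C}\sum_B(z_B-\tilde z_B)\,d\mu,\qquad\text{so that}\qquad\sum_B\mathrm{val}_B=\int_{\mathcal C}z\,d\mu-\Delta\le4L .
$$

*Step 3: the majorant.* Any $X\subseteq B$ splits into at most $1+|X|/K$ pieces of size at most $K$. By subadditivity of $f_{\mathcal C}$,

$$
\ell^1(v)=\mu(\{z>2\})+\int_{z<1/2}\sum_jv_jp_j\,d\mu+\sum_B\Big(b_B+\sum_{j\in B}(q_j+b_B/K)v_j\Big)
$$

is a majorant. At $v=y$, the first two terms are $O(\Psi)$ by Lemma 1. The last term is at most $(1+O(\delta))\sum_B\mathrm{val}_B$, by the bound on block masses. Another application of Lemma 1 gives $\ell^1(y)\le L-\Delta+O(\Psi+\delta L)$.

*Step 4: the batch.* Draw the sets $X_B$ independently, and let $S'$ be their union. For a core client,

$$
\begin{aligned}
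1-\mathbb E\,\mathrm{cov}(S')=\prod_B(1-\tilde z_B)&\le\exp\Big(-\sum_B(\tilde z_B+\tilde z_B^2/2)\Big)\\
&\le\exp\Big(-z-\tfrac12\sum_Bz_B^2\Big)+3\sum_B(z_B-\tilde z_B)\\
&\le e^{-z}-\tfrac12e^{-4}\sum_Bz_B^2+3\sum_B(z_B-\tilde z_B).
\end{aligned}
$$

The second inequality holds because $t+t^2/2$ is 3-Lipschitz on $[0,2]$ and $e^{-t}$ is 1-Lipschitz on $[0,\infty)$. The third uses $z+\frac12\sum_Bz_B^2\le4$.

We have $\mathbb E|S'|\le k$ and $\mathrm{Var}|S'|\le Kk$. If $|S'|>k$, let $S$ be a uniformly random $k$-subset of $S'$. By submodularity, this keeps at least the fraction $k/|S'|$ of $f_{\mathcal C}(S')$ in expectation. Otherwise let $S=S'$. The expected loss is at most

$$
\mu(\mathcal C)\,\mathbb E(|S'|-k)_+/k\le2L\sqrt{K/k}=O(\delta L).
$$

Now integrate over $\mathcal C$, average over the partition, and apply (10) and Lemma 1. ∎

### Proof of Theorem 1

Multiplying $\delta$ and all the weights by the same factor in $(0,1]$ does not change $f$. At the cost of decreasing $c$, we may therefore assume that $\delta\le\delta_0$, for a small absolute constant $\delta_0$.

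*Step 1: small batches.* In case (a), if $k<\delta^{-4}$, we enumerate all batches. In cases (b) and (c), suppose that $k<C_0/\eta$, where $C_0$ is a constant fixed below. We then use the greedy algorithm, whose ratio is at least $1-(1-1/k)^k$ (Nemhauser et al., 1978). This is at least $\kappa+1/(3ek)=\kappa+\Omega(\eta)$. In all remaining cases we run Figure 2, and $k\ge C_0/\eta$ holds once $\delta_0$ is small.

*Step 2: one iteration.* Fix $y$. Let $\hat S$ be the best set produced in this iteration, and put

$$
\Gamma=\mathbb Ef(\hat S)-\kappa\,\mathbb E\ell(y).
$$

We show that $\Gamma=\Omega(\eta L)$. Since $\ell(y)\le L$, every set produced has expected value at most $\kappa L+\Gamma$. By (3),

$$
\Gamma\ge\Psi+\kappa\,(L-\mathbb E\ell(y)), \tag{11}
$$

and both terms on the right are nonnegative.

Suppose that $A$ satisfies the hypotheses of Lemma 3 and is either positive semidefinite or entrywise nonnegative. If the algorithm uses the kernel $\epsilon A$, that lemma and (11) give

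$$
\epsilon\,\mathcal I(A)=O\Big(\Gamma+\epsilon^2\mathcal I(A^2)+\epsilon^4\nu^2L+\frac{1+\|A\|^2}{k}L\Big). \tag{12}
$$

The hidden constants here and below do not depend on $\epsilon\in(0,1]$. From (4) and (11),

$$
\rho L=O\big(\mathcal I(H)+\rho\,\Gamma/\eta\big). \tag{13}
$$

For a nonnegative pool, Lemma 2 gives (13) with $G$ in place of $H$.

We claim that in each case, for small enough $\epsilon$,

$$
\epsilon\eta L\le C\,(\Gamma+\epsilon^4\eta L+\delta L+L/k), \tag{14}
$$

where $C$ is an absolute constant.

*Case (a).* Here $\rho=\eta$. Lemma 4 and (11) give $\mathbb E\Delta=O(\Gamma+\delta L)$, and then $\mathcal I(H^2)=O(\Gamma+\delta L)$. Apply (12) to $H$, for which $\nu^2=\eta$ and $(1+\Lambda^2)/k=O(\delta)$. Together with (13), this gives (14).

*Case (b).* Again $\rho=\eta$. Apply (12) to $G$, for which $\nu^2=\eta$ and $\|G\|\le1$. Since $G$ is positive semidefinite, $\mathcal I(G^2)\le\mathcal I(G)$. For small $\epsilon$, this term is absorbed by the left side. Now (13) gives (14).

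*Case (c).* Here $\rho=\delta^{2/5}$, so $\rho/\Lambda=\Theta(\rho^{3/2})=\Theta(\eta)$. Let $P=H/\Lambda$. Both $P$ and $P^2$ have entries in $[0,1]$ and operator norm at most one. Their columns have squared norm at most $\tau/\Lambda^2\le\eta$, and $\eta^2\le\delta$. Apply (12) to $P^2$. Since $\mathcal I(P^4)\le\mathcal I(P^2)$, absorption gives

$$
\epsilon\,\mathcal I(P^2)=O(\Gamma+\delta L+L/k).
$$

Applying (12) to $P$ now gives the same bound for $\epsilon\,\mathcal I(P)$. Dividing (13) by $\Lambda$ gives $\eta L=O(\mathcal I(P)+\Gamma)$, and (14) follows.

Choose $\epsilon$ small enough for the absorptions and for $C\epsilon^3\le1/4$. Put $C_0=4C/\epsilon$, and take $\delta_0$ so small that $C\delta\le\epsilon\eta/4$. Then (14) gives $\Gamma\ge c'\eta L$, with $c'=\epsilon/(4C)$. Hence

$$
\mathbb Ef(\hat S)\ge(\kappa+c'\eta)\,\mathbb E\ell(y). \tag{15}
$$

*Step 3: all iterations.* Let $y^t$ be the point used in iteration $t$. Let $\ell_t$ be the majorant of that iteration, with its gradient replaced by the truncated vector $g^t$. By subadditivity of $f$, it is still a majorant. Truncation only lowers its value at $y^t$, so (15) still holds.

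Let $y^*$ be the indicator of an optimal batch, and let $\gamma=1/(f_{\max}\sqrt T)$. In the Euclidean norm,

$$
\|y^{t+1}-y^*\|_2^2\le\|y^t-y^*\|_2^2-2\gamma\big(\ell_t(y^*)-\ell_t(y^t)\big)+\gamma^2nf_{\max}^2 .
$$

Sum over $t$, and use $\|y^1-y^*\|_2^2\le n$ and $\ell_t(y^*)\ge\mathrm{OPT}\ge f_{\max}$. For every outcome of the random choices, we obtain

$$
\frac1T\sum_t\ell_t(y^t)\ge\mathrm{OPT}-\frac{nf_{\max}}{\sqrt T}\ge(1-\delta)\,\mathrm{OPT}.
$$

Apply (15) conditionally on each $y^t$. The best set found has expected value at least $(\kappa+c'\eta)(1-\delta)\mathrm{OPT}$. For small $\delta_0$, this is at least $(\kappa+c'\eta/2)\mathrm{OPT}$.

Apart from enumeration and block rounding, which occur only in case (a), every step takes time $\mathrm{poly}(n,d,1/\delta)$. ∎

### Embedding a Hypergraph in a Pool

Let $\varphi(t)=t/(1+t)$.

**Lemma 5.** *Let $r$ be a positive integer. Consider a hypergraph on a vertex set $V$ with $m$ edges, possibly repeated, each of size at most $r^2-2$. Put*

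$$
a=\frac1{4\delta r^2},\qquad\Phi(X)=\frac1m\sum_{E}\varphi(a|E\cap X|),
$$

*where the sum is over the edges. For any $k\le|V|$ and $\zeta\in(0,1)$, there are a number $Z>0$ and a pool containing $V$, with nonnegative coordinates and logistic weights, such that*

$$
|f(S)/Z-\Phi(S\cap V)|\le\zeta\qquad\text{whenever }|S|\le k.
$$

*For fixed $r,\delta,\zeta$, the construction takes polynomial time.*

**Proof.** Represent each vertex $v$ by its own basis vector $\mathbf e_v$. For each edge $E$, create $N$ *edge examples*. Each has exactly $r^2$ nonzero coordinates, all equal to $1/r$: a common coordinate $0$, the coordinates of the vertices in $E$, and $r^2-1-|E|$ private coordinates.

Let $b=\lceil2k/(\zeta\delta)\rceil$ and $\hat\alpha=r\ln(b-1)\,\mathbf e_0$. Vertices then have weight $1/4$, and edge examples have weight $\omega=(b-1)/b^2$. Put $N=\lceil2(|V|+k)/(\zeta\omega)\rceil$ and $Z=\omega Nm/\delta$.

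An unselected example $i$ contributes $(w_i/\delta)\,\varphi(\sum_{j\in S}a_{ij})$ to $f(S)$. If $i$ is an example of the edge $E$, then $a_{iv}=a$ for $v\in E$, and $a_{iv}=0$ for all other vertices. So $f(S)/Z$ differs from $\Phi(S\cap V)$ for only three reasons:

- The terms of the vertices contribute at most $|V|/(\omega N)$.
- The terms of the selected edge examples change by at most $k/N$ in total.
- The selected edge examples increase each argument of the 1-Lipschitz function $\varphi$ by at most $k\omega/\delta$.

These errors sum to at most $\zeta$. ∎

### Proof of Theorem 2

We use Unique Games in its standard biregular form (Khot, 2002; Khot & Regev, 2008). An instance is a biregular bipartite graph on $U\cup U'$, with a bijection $\pi_{uv}$ of the label set $[R]$ on each edge. An edge is satisfied if $\pi_{uv}$ maps the label of $v\in U'$ to the label of $u\in U$. For an arbitrarily small constant $\zeta'>0$, the task is to distinguish value at least $1-\zeta'$ from value at most $\zeta'$.

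We also use the following case of a theorem of Mossel, stated as Theorem 2.5 in the arXiv version of Austrin and Mossel (2009).

> Let $\mathcal D$ be a pairwise independent distribution on $\mathbb F_q^{q+1}$ with uniform marginals and full support. For every $\zeta>0$ there are $\sigma,D>0$ such that the following holds for all $R$. If $g:\mathbb F_q^R\to[0,1]$ has $\mathrm{Inf}_i^{\le D}(g)<\sigma$ for every $i$, then $\big|\mathbb E\prod_{t=0}^qg(x^t)-(\mathbb Eg)^{q+1}\big|\le\zeta$, where $(x^0,\dots,x^q)\sim\mathcal D^{\otimes R}$.

The low-degree influences $\mathrm{Inf}_i^{\le D}(g)$ are convex in $g$, are at most one, and sum to at most $D$.

*The hypergraph.* Let $q$ be a power of two with $\delta^{-1/2}<q\le2\delta^{-1/2}$, and let $\zeta>0$ be a small rational number. Define $\mathcal D$ as follows. With probability $\zeta$, output a uniform vector. Otherwise choose $b,b'\in\mathbb F_q$ uniformly and independently, and output the values $b+tb'$ for $t\in\mathbb F_q$, followed by $b'$. This distribution meets the hypotheses above. With probability at least $1-\zeta$, its output has a zero coordinate.

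Let $V=U'\times\mathbb F_q^R$ and $k=|V|/q$. To generate an edge, choose a uniform $u\in U$, independent uniform neighbors $v_0,\dots,v_q$ of $u$, and $(x^0,\dots,x^q)\sim\mathcal D^{\otimes R}$. The edge is

$$
\{(v_t,\,x^t\circ\pi_{uv_t}):0\le t\le q\}.
$$

This distribution can be written as a list of polynomially many edges, with repetitions.

*Completeness.* Take a labeling of value at least $1-\zeta'$. Select the $k$ vertices $(v,x)$ for which $x$ vanishes at the label of $v$. An edge is hit if all the constraints $uv_t$ are satisfied and some $x^t$ vanishes at the label of $u$. So the fraction of edges hit is at least $1-\zeta-(q+1)\zeta'$.

*Soundness.* Suppose that the game has value at most $\zeta'$, and let $X\subseteq V$ have size at most $k$. Put $g_v(x)=1_{(v,x)\notin X}$ and $g_u(x)=\mathbb E_{v\sim u}\,g_v(x\circ\pi_{uv})$. The fraction of edges missed by $X$ is $\mathbb E_u\mathbb E\prod_tg_u(x^t)$. By regularity, $\mathbb E_u\mathbb Eg_u\ge1-1/q$.

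Suppose that more than a $\zeta$ fraction of the $u$ have a coordinate of low-degree influence at least $\sigma$. Label each such $u$ by that coordinate. By convexity, at least a $\sigma/2$ fraction of its neighbors have influence at least $\sigma/2$ at the matching coordinate. Each $v$ has at most $2D/\sigma$ coordinates of influence at least $\sigma/2$. Labeling $v$ by a random one of them satisfies at least a $\zeta\sigma^2/(4D)$ fraction of the constraints in expectation. This is impossible when $\zeta'$ is small enough.

Mossel's theorem and Jensen's inequality now show that $X$ misses at least a fraction $(1-1/q)^{q+1}-2\zeta$ of the edges.

*The gap for $f$.* Apply Lemma 5 with the least $r$ such that $r^2\ge q+3$. Then $r^2\le5q$, so

$$
1/\varphi(a)=1+4\delta r^2\le1+40\sqrt\delta .
$$

An edge that is hit contributes between $\varphi(a)$ and $1$ to the sum defining $\Phi$. As $\zeta,\zeta'\to0$, the ratio of the soundness bound on $\mathrm{OPT}$ to the completeness bound therefore tends to

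$$
\frac{1-(1-1/q)^{q+1}}{\varphi(a)}\le\kappa+\frac2{eq}+40\sqrt\delta<\kappa+41\sqrt\delta .
$$

Here we used $(1-1/q)^{q-1}\ge1/e$. ∎

### Proof of Theorem 3

We may assume that $\kappa+10\delta<1$. We adapt the classical tight example for greedy coverage (Hochbaum & Pathria, 1998). Choose a rational $b\in(8\delta,9\delta]$, and put $\gamma_t=((1-1/k)^{t-1}+b)/k$ for $t=1,\dots,k$. Then

$$
\sum_t\gamma_t\le\kappa+\frac1{ek}+9\delta<\kappa+10\delta .
$$

Take vertices $g_1,\dots,g_k$ and $o_1,\dots,o_k$. Let the edge $\{g_t,o_j\}$ make up a fraction $\gamma_t/k$ of all edges. Divide the remaining fraction equally among the singletons $\{o_j\}$. Apply Lemma 5 with $r=2$. Then $a=1/(16\delta)$ and

$$
\varphi(2a)-\varphi(a)=\frac{\varphi(a)}{1+2a}\le8\delta\,\varphi(a).
$$

Suppose that $g_1,\dots,g_{t-1}$ have been selected. Adding $g_t$ increases $\Phi$ by $\varphi(a)\gamma_t$. A later $g_{t'}$ gives strictly less, and an edge example gives zero. Any $o_j$ gives at most

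$$
\varphi(a)\big((1-1/k)^{t-1}+8\delta\big)/k<\varphi(a)\gamma_t .
$$

For small enough $\zeta$, the greedy algorithm for $f$ therefore selects $g_1,\dots,g_k$. This batch has $\Phi$-value $\varphi(a)\sum_t\gamma_t$, while $\{o_1,\dots,o_k\}$ has $\Phi$-value $\varphi(a)$. Decreasing $\zeta$ further if necessary proves the claim. ∎
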